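# Where is the hardness in tokenization space?

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a language model assigns to a string is a sum over exponentially many tokenizations, and is #P-hard to compute for general autoregressive models. We give a fully polynomial randomized approximation scheme for this marginal under a class of transformers of arbitrary width and vocabulary size. The text need not come from the model or from any other distribution. We assume fixed depth, smooth components with bounded norms, and words of bounded length. Positions must not depend on how earlier words are tokenized, and the prompt must be at least a constant fraction as long as the string. With shorter prompts the algorithm is quasi-polynomial. Time is counted in real arithmetic, and the exponent depends on the bounds above.

We then locate the limits of this result, using one-layer models that are part of the input. The most likely tokenization remains NP-hard to approximate. The marginal becomes NP-hard to approximate under rotary encodings of the token index. Without a long prompt, polynomial time would refute the randomized Exponential Time Hypothesis. Finally, any estimator that sees only next-token probabilities needs exponentially many queries in the worst case.

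## 1 Introduction

A language model predicts tokens, but it is evaluated on text. One string can be spelled by exponentially many token sequences, and its probability is the sum over all of them. In practice, the sum is replaced by the single term that the tokenizer chooses.

Geh et al. (2024) asked what this replacement loses. They proved that finding the most likely tokenization is NP-hard and that computing the marginal is #P-hard. They then scored answers to questions by an importance-sampling estimate of the marginal. Except on very short strings, the true value was unavailable for comparison. Their reductions concern exact computation, for models built directly from a Boolean formula. This leaves open the question behind the experiments: *can the probability of a given answer under a transformer be approximated efficiently, with a guarantee?*

We show that it can for smooth, norm-bounded transformers of fixed depth, under three conditions:

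- Words have bounded length.
- The prompt is not much shorter than the answer.
- Positions are *word-local*: retokenizing one word does not move the others. Models with no positional encoding qualify, as do models that encode character offsets.

The estimator is again importance sampling. What is new is the proposal distribution, which is found by searching over the model's keys, values and gradients.

The condition on positions matters. Under the usual rotary encoding, splitting one word shifts every later token, and this suffices to encode satisfiability. Our algorithm therefore does not compute the full marginal of Llama2 or Gemma as deployed. For such models it approximates the sum over tokenizations with a prescribed number of tokens in each word.

**Contributions.** For smooth, bounded transformers of fixed depth and words of bounded length, we show that:

(i) with word-local positions, the marginal can be approximated within $1\pm\varepsilon$ in polynomial time when the prompt length is at least proportional to the string length, and in quasi-polynomial time for every prompt;

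(ii) in the same polynomial regime, the most likely tokenization is NP-hard to approximate, so summing is easier than maximizing; and

(iii) the polynomial bound fails with token-indexed positions (unless NP ⊆ BPP), with short prompts (under the randomized ETH), and with black-box access (unconditionally).

## 2 Related Work

Cao and Rimell (2021), Chirkova et al. (2023) and Geh et al. (2024) estimate the marginal by sampling. Vieira et al. (2025) give exact and beam-based algorithms, and Snæbjarnarson et al. (2026a,b) treat general finite-state transductions. These methods access the model through its next-token probabilities. We know of no earlier polynomial-time guarantee for transformers on worst-case text. Pachet and Roy (2026) prove further hardness results for conditioning general autoregressive models. Sun and Meel (2026) give an approximation scheme for automaton constraints, with a guarantee relative to a distilled hidden Markov model.

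We write attention through running sums of kernel features, following Katharopoulos et al. (2020). Hahn (2020) and Xiang (2026) bound the influence of individual tokens under bounded attention. Such bounds do not suffice here, since two tokenizations can differ in every word.

The idea of decomposing a Gibbs measure into simpler tilted measures comes from mean-field theory (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). The errors there grow with the system size. The closest algorithmic result is by Koehler, Lee and Risteski (2022), who sample Ising models with few large eigenvalues by treating those directions separately. We borrow this separation. A transformer's log-likelihood is not quadratic, however, and its important directions vary with the tokenization. We find them by repeatedly halving a search radius.

## 3 A Transformer Induces a Distribution over Word Tokenizations

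Let $\mathcal V$ be a vocabulary, and write $v\models x$ if the token sequence $v$ concatenates to the string $x$. A *prompt* $c$ is a fixed sequence of $k\ge1$ tokens. The marginal probability of $x$ is

$$p(x\mid c)=\sum_{v\models x}p(v\mid c),\qquad p(v\mid c)=\prod_t p(v_t\mid c,v_{<t}).$$

We take $x$ to be divided into $n$ *words*, such that no tokenization of $x$ has a token crossing a word boundary. This is typical of vocabularies learned after splitting text at whitespace. A tokenization is then a point $\omega\in\Omega_1\times\dots\times\Omega_n$, where $\Omega_i$ is the set of tokenizations of word $i$. If words have at most $w$ characters, then $|\Omega_i|\le2^w$.

Call a map *$B$-bounded* if its values have norm at most $B$. Call it *$B$-smooth* if both it and its derivative are $B$-Lipschitz. Norms of vectors are Euclidean.

**Definition 3.1 (Smooth Transformer).** In a *$B$-smooth transformer*, each token carries a position label, and its initial state is an arbitrary function of the token and label. Each of the $L$ layers has at most $B$ causal softmax attention heads.

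- Queries, keys and values are $B$-bounded, $B$-smooth functions of the state.
- The next state is a $B$-smooth function of the current state and the head outputs.
- Each output logit is a $B$-bounded, $B$-smooth function of the final state.

All these functions may depend on the position label.

Width and vocabulary size are unrestricted. Every pre-norm transformer with full attention, RMSNorm with a positive stabilizer, and GELU or SwiGLU blocks is $B$-smooth for some $B$. Rotary encodings do not change $B$.

**Definition 3.2 (Word-Local Positions).** Positions are *word-local* if the labels of the tokens in word $i$ are determined by $i$ and $\omega_i$.

Constant labels and character offsets are word-local. The token index generally is not.

Our proposals are built from *chains*, which are distributions of the form

$$q(\omega)\propto\exp\Big(\sum_i b_i(\omega_i)+\sum_i g_i(\omega_i,\omega_{i+1})\Big).$$

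The forward–backward algorithm normalizes a chain, samples from it and computes its pair marginals.

## 4 With Word-Local Positions and a Long Prompt, the Marginal is Easy to Approximate ...

**Problem 4.1 (Approximate Marginal).** Given a model, a prompt $c$, a string $x$ and $\varepsilon\in(0,1)$, output a number that lies in $(1\pm\varepsilon)\,p(x\mid c)$ with probability at least $3/4$.

We count operations on real numbers, including elementary functions, and charge cubic time for a symmetric eigendecomposition. The *size* of a model bounds its dimensions, its vocabulary, and the cost of evaluating its component maps and their Jacobians.

**Theorem 4.2.** *For all $L,B,w$ there is a constant $C$ with the following property. For $B$-smooth transformers with $L$ layers and word-local positions, prompts of $k$ tokens, and strings of $n$ words of length at most $w$, Problem 4.1 can be solved in time*

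$$(2n/\varepsilon)^{C\Lambda^C}\cdot\mathrm{poly}(k,\mathrm{size}),\qquad\Lambda=1+\log(1+n/k).$$

*This is polynomial when $n=O(k)$, and quasi-polynomial for every $k\ge1$.*

*Proof.* (Sketch) We attach to each tokenization a *signature* $\theta(\omega)$, which records its attention features and backpropagated gradients. Freezing the signature at a guess $\theta$ turns the transformer into a chain $q_\theta$. The resulting error in log-likelihood is quadratic in the distance between $\theta(\omega)$ and $\theta$, measured in a suitable weak norm.

Suppose the signature is known to within distance $R$. Under $q_\theta$, its features can fluctuate appreciably in only a bounded number of directions. Guessing those coordinates determines the signature to within $R/2$, except on a set that is very unlikely under $q_\theta$. A comparison lemma shows that this set is also unlikely under the transformer, even if $q_\theta$ is a poor global approximation.

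After $O(\log n)$ halvings with bounded branching, the squared radius is logarithmic. The chains at the leaves are then accurate up to polynomial factors, which importance sampling removes. The full proof is in Appendices A and B. ∎

> **Algorithm 1: MARGINAL**
>
> 1. Start with one ball that contains every signature.
> 2. Replace each ball of radius $R\ge R_0$ by the balls of radius $R/2$ from Lemma B.5. Repeat until all radii are below $R_0$.
> 3. Let $\hat q$ be the uniform mixture of the chains $q_\theta$ at the final centers.
> 4. Draw $\omega^{(1)},\dots,\omega^{(N)}$ from $\hat q$, and return $\frac1N\sum_j p(\omega^{(j)}\mid c)/\hat q(\omega^{(j)})$.

The proof allows each $\Omega_i$ to be any subset of the tokenizations of word $i$. If the number of tokens in every word is fixed, the token index becomes word-local.

**Corollary 4.3.** *Keep the other assumptions of Theorem 4.2, but let positions be token indices. For any $t_1,\dots,t_n$, the total probability of the tokenizations that give word $i$ exactly $t_i$ tokens can be approximated in the same time.*

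## 5 ... but Nearby Problems are Hard

**Problem 5.1 (Approximate Most-Likely Tokenization).** Given a model, a prompt $c$ and a string $x$, approximate $\max_{v\models x}p(v\mid c)$.

The randomized Exponential Time Hypothesis (ETH) asserts that 3-SAT on $J$ variables has no bounded-error algorithm running in time $2^{o(J)}$.

**Theorem 5.2.** *There is an absolute constant $B$ such that the following hold for $B$-smooth transformers with one layer and one head, on words of length at most 3. The model is part of the input, and $\gamma>0$ is any constant.*

*(a) With no positional encoding and $k\ge n$, Problem 5.1 is NP-hard within a factor $\exp(n^{1-\gamma})$.*

*(b) With a rotary encoding of the token index and $k\ge n$, approximating the marginal is NP-hard within a factor $\exp(n^{1-\gamma})$.*

*(c) With character offsets as positions and $k\ge n$, an algorithm that only queries next-token distributions needs $e^{\Omega(n)}$ queries to approximate the marginal within a factor 2 with probability $3/4$.*

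*(d) With no positional encoding and $k=1$, the marginal cannot be approximated within a factor 2 in time $n^{o(\log n)}\mathrm{poly}(\mathrm{size})$, assuming the randomized ETH.*

*Proof.* (Sketch) A bounded model can pay a small reward per token for satisfying a formula, whose variables are read from long blocks of text. In (a), setting a variable means tokenizing a whole block uniformly. This is free for the maximum, although such tokenizations are too rare to affect the sum. In (b), a few words set a variable by shifting a block's position, so the sum is affected too. In (c), the reward is hidden in a random direction. In (d), logarithmically many length scales each hold logarithmically many bits. The full proof is in Appendix C. ∎

The instances in (a) and (c) lie in the polynomial regime of Theorem 4.2. In particular, access to the model's internals gives an exponential advantage over samplers and beam searches that use only its outputs.

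## 6 Conclusion

The number of tokenizations does not by itself make the marginal hard to approximate. For smooth, bounded transformers of fixed depth, on short words and after a long prompt, the sum can be approximated in polynomial time as long as retokenizing a word leaves the other words in place. Once positions count tokens, the same task is NP-hard.

## 7 Limitations

The constant $C$ grows quickly with the depth, the norm bound and the word length. Worst-case attention bounds are very loose for trained networks (Xiang, 2026), so we do not claim that Algorithm 1 is practical. We do not analyze rounding errors, sliding-window attention or state space layers. The lower bounds use constructed models and say nothing about a particular checkpoint. For short prompts, our upper and lower bounds are both quasi-polynomial, but their exponents do not match.

## A Transformers as Running Averages

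Assume that $n\ge2$ and that every $\Omega_i$ is nonempty, since the other cases are trivial. Let $\omega_{n+1}$ be a dummy constant. Put

$$H(\omega)=\log p(\omega\mid c),\qquad Z=\sum_\omega e^{H(\omega)},\qquad\pi(\omega)=e^{H(\omega)}/Z.$$

Let $\tau_i=k+i-1$, so that $\tau_i\ge i$ and $\sum_{i\le n}1/\tau_i\le\Lambda$. Define the $n\times n$ averaging matrix $A$, which also acts on sequences of vectors, by

$$(Ay)_i=\frac1{\tau_i}\sum_{j<i}y_j.$$

**Lemma A.1.** *There are a constant $\beta=\beta(L,B,w)$, a Hilbert space $\mathcal H=\mathcal H^1\oplus\dots\oplus\mathcal H^L$, a sequence $s\in\mathcal H^n$ and numbers $b_i(\omega_i)$ such that*

$$H(\omega)=\sum_i b_i(\omega_i)+\sum_i g_i(\omega_i,\omega_{i+1};m_i),\qquad m=s+Ay,\qquad y_i=\phi_i(\omega_i;m_i).\tag{1}$$

*The maps $\phi_i(\omega_i;\cdot):\mathcal H\to\mathcal H$ and $g_i(\omega_i,\omega_{i+1};\cdot):\mathcal H\to\mathbb R$ are $\beta$-bounded and $\beta$-smooth. Component $\ell$ of $\phi_i$ depends only on the components of its argument below $\ell$.*

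*Proof.* Let $\psi(u)=\bigoplus_{j\ge0}u^{\otimes j}/\sqrt{j!}$, so that $\langle\psi(u),\psi(u')\rangle=e^{\langle u,u'\rangle}$. For $j\ge r$, the $r$-th derivative of $u^{\otimes j}$ has norm at most $j^r|u|^{j-r}$. Hence $\psi$ and its first two derivatives are bounded on $|u|\le B$, independently of the dimension.

In each head, give a token the feature $\psi(\text{key})\otimes(1,\text{value})$. Contracting a sum of features with $\psi(\text{query})$ gives the denominator and numerator of attention. Let $\mathcal H^\ell$ be the direct sum of the feature spaces of layer $\ell$. Let $y_i$ be the sum of the features of the tokens in word $i$, and let $s_i$ be the sum of the prompt's features divided by $\tau_i$. Then $\tau_im_i$ is the sum of all features before word $i$.

Given $\omega_i$ and $m_i$, we can run the transformer on word $i$, because its position labels are known. In layer $\ell$, we add to $m_i^\ell$ the features of the word's tokens up to the current one, divided by $\tau_i$. We then contract with $\psi(\text{query})$ and take the ratio. This defines $\phi_i$, and the layer-$\ell$ features use only lower layers.

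Let $g_i$ be the sum of $\log(|\mathcal V|\,p(\text{next token}))$ over the predictions made from within word $i$. These predict its remaining tokens and the first token of word $i+1$, if there is one. The terms $b_i$ absorb the multiples of $\log|\mathcal V|$ and the prediction made at the end of the prompt. This gives (1).

Between $\tau_i$ and $w\tau_i$ tokens precede word $i$. So on actual tokenizations, $|m_i^\ell|$ is bounded in terms of $B$ and $w$, and each normalized denominator is at least $e^{-B^2}$. To extend the maps to all of $\mathcal H$, make two changes that do not affect actual tokenizations. Replace each $m^\ell$ by $\vartheta(|m^\ell|^2)m^\ell$, for a compactly supported $C^2$ cutoff $\vartheta$. Replace the reciprocal by a function that has two bounded derivatives, is itself bounded, and equals $1/t$ for $t\ge e^{-B^2}$.

The maps now arise from a bounded number of compositions of smooth maps and products of bounded smooth maps. Finally, $\log(|\mathcal V|\,p(\cdot))$ is a logit minus the logarithm of the mean exponentiated logit. As a function of the final state it is $2B$-bounded and $O(B+B^2)$-smooth, whatever $|\mathcal V|$ is. ∎

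## B Approximation

Write $X\lesssim Y$ if $X\le C\Lambda^CY$ for some $C=C(L,B,w)$. We use the Azuma–Hoeffding inequality and three other standard facts. For the last two, see Boucheron et al. (2013, Chapter 4).

- **Hardy's inequality.** For nonnegative $a_j$, $\sum_i(\frac1i\sum_{j\le i}a_j)^2\le4\sum_ja_j^2$.
- **The variational inequality.** $\mathbb E_\mu f\le\mathrm{KL}(\mu\|q)+\log\mathbb E_qe^f$.
- **Subadditivity of entropy.** If $q=\bigotimes_Iq_I$, then $\mathrm{KL}(\mu\|q)\le\sum_I\mathbb E_\mu\mathrm{KL}(\mu(\cdot\mid\omega_{-I})\,\|\,q_I)$.

### B.1 A weak norm

Let $W=(A^\top A)^{1/2}+(AA^\top)^{1/2}$. It is positive definite, because the kernels of $A$ and $A^\top$ are spanned by $e_n$ and $e_1$ respectively. For a sequence $y$ of vectors, define

$$\|y\|_2^2=\sum_i|y_i|^2,\qquad\|y\|^2=\sum_{i,j}W_{ij}\langle y_i,y_j\rangle.$$

We write $\langle\cdot,\cdot\rangle_2$ for the inner product of the first norm.

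**Lemma B.1.**

1. *$\|y\|\le2\|y\|_2$, and both $\|Ay\|_2$ and $\|A^\top y\|_2$ are at most $\sqrt2\,\|y\|$.*
2. *$|\langle z,Ay\rangle_2|\le\|z\|\,\|y\|$.*
3. *$\sum_jW_{ij}^2\le4/\tau_i$, and $\operatorname{tr}W\le2\Lambda\lceil\log_2n\rceil$.*

*Proof.* Take a singular value decomposition $A=\sum_j\sigma_ju_jv_j^\top$. Then $W=\sum_j\sigma_j(u_ju_j^\top+v_jv_j^\top)$, and $\sigma_j\le2$ by Hardy's inequality. This gives part 1, and Cauchy–Schwarz over $j$ gives part 2.

Column $i$ of $A$ has squared norm $\sum_{j>i}\tau_j^{-2}\le1/\tau_i$. Row $i$ has squared norm $(i-1)/\tau_i^2\le1/\tau_i$. Therefore $|We_i|^2\le2|Ae_i|^2+2|A^\top e_i|^2\le4/\tau_i$.

The trace of $W$ is twice the nuclear norm of $A$. Each pair $j<i$ is separated by the halves $I_-,I_+$ of exactly one dyadic interval. The corresponding block of $A$ has rank one, and its nuclear norm is

$$\Big(|I_-|\sum_{i\in I_+,\,i\le n}\tau_i^{-2}\Big)^{1/2}\le\sum_{j\in I_-}\frac1{\tau_j}.$$

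So each of the $\lceil\log_2n\rceil$ dyadic levels contributes at most $\Lambda$. ∎

### B.2 Freezing the transformer

We use the Lagrangian form of backpropagation (LeCun, 1988), and suppress $\omega$ in $\phi_i$ and $g_i$. Given $\omega$, take $y,m$ from (1) and define

$$z_i=\nabla g_i(m_i)+D\phi_i(m_i)^*\lambda_i,\qquad\lambda=A^\top z.$$

Component $\ell$ of $z_i$ involves only the components of $\lambda_i$ above $\ell$. These equations thus determine $z^L,\dots,z^1$ in turn. Since $|\lambda_i^\ell|\le\Lambda\max_j|z_j^\ell|$, induction gives a bound $\kappa\lesssim1$ on all $|z_i|$ and $|\lambda_i|$.

The *signature* of $\omega$ is $\theta(\omega)=(y,z)$. Order its $2L$ *stages* as $y^1,\dots,y^L,z^L,\dots,z^1$, and write $\theta^r$ for stage $r$. Put $\|\theta\|^2=\sum_r\|\theta^r\|^2$.

For an arbitrary $\theta=(\bar y,\bar z)\in\mathcal H^n\times\mathcal H^n$, let $\bar m=s+A\bar y$ and $\bar\lambda=A^\top\bar z$. Define

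$$G_\theta(\omega)_i=\Big(\phi_i(\bar m_i),\ \nabla g_i(\bar m_i)+D\phi_i(\bar m_i)^*[\bar\lambda_i]\Big),$$

$$H_\theta(\omega)=\sum_i\Big(b_i(\omega_i)+g_i(\bar m_i)+\langle\bar\lambda_i,\phi_i(\bar m_i)-\bar y_i\rangle\Big).$$

Here $[\cdot]$ projects each layer component onto the ball of radius $\kappa$. Entry $i$ of $G_\theta(\omega)$ depends on $\omega$ only through $(\omega_i,\omega_{i+1})$. Also, $G_{\theta(\omega)}(\omega)=\theta(\omega)$.

Put $Z_\theta=\sum_\omega e^{H_\theta(\omega)}$ and $q_\theta=e^{H_\theta}/Z_\theta$. This is a chain whose pair terms are bounded by $\beta$.

**Lemma B.2.** *There is $1\le K\lesssim1$ such that, for all $\omega$ and $\theta$:*

1. *Entries of $G_\theta(\omega)$ have norm at most $K$. Stage $G_\theta^r$ depends only on $\theta^{<r}$, and $\|\theta^r(\omega)-G_\theta^r(\omega)\|\le K\|\theta^{<r}(\omega)-\theta^{<r}\|$.*
2. *$\|\theta(\omega)-\theta\|\lesssim\|G_\theta(\omega)-\theta\|\lesssim\|\theta(\omega)-\theta\|$.*
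3. *$|H(\omega)-H_\theta(\omega)|\le K\|\theta(\omega)-\theta\|^2$.*

*Proof.* The bound on entries and the dependence on earlier stages follow from the definitions. Entry $i$ is Lipschitz in $(\bar m_i,\bar\lambda_i)$, with constant $\lesssim1$. By Lemma B.1(1), $G_\theta^r(\omega)$ is therefore Lipschitz in $\theta^{<r}$ for the norm $\|\cdot\|$. Comparing $\theta$ with $\theta(\omega)$ gives part 1. Part 2 follows from the triangle inequality and induction on $r$.

For part 3, put $\delta y=\bar y-y$, $\delta z=\bar z-z$, $\delta m=A\delta y$ and $\delta\lambda=A^\top\delta z$. Let $\delta\phi_i=\phi_i(\bar m_i)-\phi_i(m_i)$. Then

$$H_\theta-H=\sum_i\big(g_i(\bar m_i)-g_i(m_i)\big)+\langle\lambda,\delta\phi\rangle_2-\langle\lambda,\delta y\rangle_2+\langle\delta\lambda,\delta\phi\rangle_2-\langle\delta z,A\delta y\rangle_2.$$

By Taylor's theorem, the first two terms sum to $\langle z,\delta m\rangle_2$, up to an error of $\beta(1+\kappa)\|\delta m\|_2^2$. Since $\langle z,\delta m\rangle_2=\langle\lambda,\delta y\rangle_2$, the third term cancels this main part. The fourth term is at most $\beta\|\delta\lambda\|_2\|\delta m\|_2$ in absolute value. By Lemma B.1, the Taylor error and the last two terms are all $\lesssim\|\delta y\|^2+\|\delta z\|^2$. ∎

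### B.3 Sets that are rare under a chain

Let $F(\omega)=\sum_if_{i,\omega_i,\omega_{i+1}}$ for vectors $f_{i,a,b}$ in a Hilbert space. Its *Gram operator* is $\Gamma=\sum_{i,a,b}f_{i,a,b}f_{i,a,b}^*$.

**Lemma B.3.** *There is $c_0=c_0(\beta)>0$ with the following property. If $q$ is a chain with pair terms bounded by $\beta$, and $\|\Gamma\|_{\rm op}\le\eta$, then*

$$\log\mathbb E_q\exp\big(c_0\|F-\mathbb E_qF\|^2/\eta\big)\le\operatorname{tr}\Gamma/\eta.$$

*Proof.* The chain is Markov. Its transition from $a$ to $b$ at site $i$ is proportional to $e^{g_i(a,b)}\nu_i(b)$, for a probability vector $\nu_i$ independent of $a$. The transition probability is therefore at least $e^{-2\beta}\nu_i(b)$. Two copies started at site $j$ can be coupled to agree from site $i$ onward, except with probability $(1-e^{-2\beta})^{i-j}$.

Fix a vector $\xi$ and put $a_i=\max_{a,b}|\langle\xi,f_{i,a,b}\rangle|$. Revealing $\omega_j$ changes the conditional expectation of $\langle\xi,F\rangle$ by at most $2a_{j-1}+2\sum_{i\ge j}(1-e^{-2\beta})^{i-j}a_i$. By Young's convolution inequality, the squares of these bounds sum to at most $4(1+e^{2\beta})^2\sum_ia_i^2$. Since $\sum_ia_i^2\le\langle\xi,\Gamma\xi\rangle$, Azuma–Hoeffding gives

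$$\mathbb E_qe^{\langle\xi,F-\mathbb E_qF\rangle}\le e^{C_0\langle\xi,\Gamma\xi\rangle},\qquad C_0=2(1+e^{2\beta})^2.$$

Following Hsu et al. (2012), take $\xi=\sqrt{2t}\,\xi_0$, with $\xi_0$ standard Gaussian on the span of the $f_{i,a,b}$, and average over $\xi_0$. If $8tC_0\eta\le1$, this gives

$$\mathbb E_qe^{t\|F-\mathbb E_qF\|^2}\le\det(\mathrm{Id}-4tC_0\Gamma)^{-1/2}\le e^{4tC_0\operatorname{tr}\Gamma}.$$

Take $c_0=1/(8C_0)$ and $t=c_0/\eta$. ∎

We apply this lemma in the norm $\|\cdot\|$, with $F$ equal to $G_\theta$ or one of its stages, and with the entries outside some index set $I$ replaced by zero. Then $f_{i,a,b}$ is a sequence with a single nonzero entry $F_i(a,b)$, of norm at most $K$. These vectors have inner products $W_{ij}\langle F_i(a,b),F_j(a',b')\rangle$, and that matrix has the same nonzero eigenvalues as $\Gamma$. Lemma B.1(3) therefore gives

$$\operatorname{tr}\Gamma\lesssim\log n,\qquad\operatorname{tr}\Gamma^2\lesssim\sum_{i\in I}1/\tau_i\lesssim1.\tag{2}$$

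Define the *cell* $\mathcal C(\theta,R)=\{\omega:\|\theta(\omega)-\theta\|\le R\}$. The next lemma is the central step. It assumes nothing about how $Z_\theta$ compares with $Z$.

**Lemma B.4 (Comparison).** *There are $C_1\lesssim1$ and $\alpha>0$, with $1/\alpha\lesssim1$, such that every $S\subseteq\mathcal C(\theta,R)$ satisfies*

$$\pi(S)\le e^{C_1(R^2+\log n)}\,q_\theta(S)^\alpha.$$

*Proof.* Assume $S$ is nonempty. We obtain a lower bound on $Z$ by starting in $S$ and resampling one window of words.

*Windows.* Let $\zeta\in(0,1)$ be chosen below. Partition the sites greedily into intervals, each of which is a single site or has $\sum_{i\in I}1/\tau_i\le\zeta$. Any two consecutive intervals have total weight above $\zeta$, so their number $J$ is at most $1+2\Lambda/\zeta$. Delete from $q_\theta$ the pair terms between intervals. The result is a product of chains $\tilde q=\bigotimes_I\tilde q_I$, with $|\log(\tilde q/q_\theta)|\le2\beta J$.

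*Entropy gained.* Let $\mu=\tilde q(\cdot\mid S)$ and $D=\mathrm{KL}(\mu\|\tilde q)=-\log\tilde q(S)$. By subadditivity, some interval $I$ has

$$D_I:=\mathbb E_\mu\mathrm{KL}\big(\mu(\cdot\mid\omega_{-I})\,\|\,\tilde q_I\big)\ge D/J.$$

Draw $\omega$ from $\mu$. Form $\omega'$ by replacing its coordinates in $I$ with an independent sample from $\tilde q_I$. By the chain rule, the law $\mu'$ of $\omega'$ satisfies $\mathrm{KL}(\mu'\|\tilde q)=D-D_I$. By convexity, the marginal $\mu_I$ satisfies $\mathrm{KL}(\mu_I\|\tilde q_I)\le D_I$.

*Distance moved.* Let $F$ keep the entries $i$ of $G_\theta$ for which both $i$ and $i+1$ lie in $I$. By (2), Lemma B.3 applies with some $\eta\lesssim\sqrt\zeta$. The variational inequality gives

$$\mathbb E\|F(\omega)-\mathbb E_{\tilde q}F\|^2\le(\eta D_I+\operatorname{tr}\Gamma)/c_0.$$

The same bound holds for $\omega'$, with $D_I$ replaced by zero. Outside $F$, at most two entries of $G_\theta$ change. Hence

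$$\mathbb E\|G_\theta(\omega')-G_\theta(\omega)\|^2\lesssim\sqrt\zeta\,D_I+\log n.$$

Since $\omega\in\mathcal C(\theta,R)$, parts 2 and 3 of Lemma B.2 yield

$$\mathbb E|H(\omega')-H_\theta(\omega')|\le K'\big(R^2+\sqrt\zeta\,D_I+\log n\big),$$

where $1\le K'\lesssim1$ does not depend on $\zeta$. Choose $\zeta=(2K')^{-2}$. Then $J\lesssim1$.

*Conclusion.* Apply the variational inequality to $\mu'$ and $q_\theta$, with $f=H-H_\theta$:

$$\log\frac Z{Z_\theta}\ge-K'(R^2+\log n)-\frac{D_I}2-(D-D_I)-2\beta J.$$

On the other hand, Lemma B.2(3) gives $\sum_{\omega\in S}e^{H(\omega)}\le Z_\theta\,e^{KR^2+2\beta J-D}$. Dividing,

$$\log\pi(S)\le(K+K')(R^2+\log n)+4\beta J-\frac D{2J}.$$

Finally, $D\ge-\log q_\theta(S)-2\beta J$. Take $\alpha=1/(2J)$. ∎

### B.4 Halving the radius

**Lemma B.5.** *There are $1\le C_2,C_3\lesssim1$ with the following property. Given $\theta$ and $R$ with $R^2\ge C_2\log n$, one can construct at most $e^{C_3}$ centers $\theta'$ such that*

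$$\pi\Big(\mathcal C(\theta,R)\setminus\bigcup_{\theta'}\mathcal C(\theta',R/2)\Big)\le e^{-R^2}.$$

*Proof.* Put $\rho_r=\frac R4(6K)^{r-2L}$ for $1\le r\le2L$. Then $K\sum_{j<r}\rho_j\le\rho_r/3$ and $\sum_r\rho_r\le R/2$. We build the new centers one stage at a time. Say that a partial center $\theta'^{<r}$ *matches* $\omega$ if $\|\theta^j(\omega)-\theta'^j\|\le\rho_j$ for all $j<r$.

*Branching.* A partial center determines $F=G_{\theta'}^r$ and its Gram operator $\Gamma$. Let $\Pi$ project onto the eigenvectors of $\Gamma$ with eigenvalue above a threshold $\eta$, chosen below. By (2), $\operatorname{rank}\Pi\lesssim\eta^{-2}$. Extend the partial center by each vector

$$\theta'^r=\Pi\theta^r+\xi+(\mathrm{Id}-\Pi)\,\mathbb E_{q_\theta}F,\tag{3}$$

where $\xi$ ranges over a grid in the range of $\Pi$ that comes within $\rho_r/3$ of every point of that range of norm at most $2R$.

*Covering.* Suppose the partial center matches some $\omega\in\mathcal C(\theta,R)$. Lemma B.2(1) gives $\|F(\omega)-\theta^r(\omega)\|\le\rho_r/3$, and so $\|F(\omega)-\theta^r\|\le2R$. Some $\xi$ therefore lies within $\rho_r/3$ of $\Pi(F(\omega)-\theta^r)$. The corresponding extension matches $\omega$, unless $\omega$ belongs to

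$$S=\big\{\omega\in\mathcal C(\theta,R):\ \|(\mathrm{Id}-\Pi)(F(\omega)-\mathbb E_{q_\theta}F)\|>\rho_r/3\big\}.$$

*Discarded mass.* The Gram operator of $(\mathrm{Id}-\Pi)F$ has norm at most $\eta$ and trace at most $\operatorname{tr}\Gamma$. Note that $R\lesssim\rho_1$. By (2), we can choose $C_2$ so that $\operatorname{tr}\Gamma\le c_0\rho_1^2/18$. Lemma B.3 and Markov's inequality then give $q_\theta(S)\le\exp(-c_0\rho_1^2/(18\eta))$. By Lemma B.4,

$$\pi(S)\le\exp\Big(2C_1R^2-\frac{\alpha c_0\rho_1^2}{18\eta}\Big).$$

Choose $\eta$, independent of $R$ and with $1/\eta\lesssim1$, so that this is at most $e^{-2R^2}$.

Each grid now has dimension $\lesssim1$ and has $\lesssim1$ points per axis. There are thus at most $e^{C_3}$ partial and complete centers in all, with $C_3\lesssim1$. Increase $C_2$ so that $R^2\ge C_3$. The union of the sets $S$ then has mass at most $e^{-R^2}$. Every other point of the cell is matched by a complete center $\theta'$, and so lies in $\mathcal C(\theta',R/2)$. ∎

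### B.5 Proof of Theorem 4.2

*The tree.* Every signature has norm at most $2K\sqrt n$. Start from $\mathcal C(0,2K\sqrt n)$, and apply Lemma B.5 until the radius falls below $R_0$. For any $R_0\ge1$, this tree has depth $\lesssim\log n$. It therefore has at most $M$ nodes, where $M$ does not depend on $R_0$ and $\log M\lesssim\log n$. Set

$$R_0^2=\max\{C_2\log n,\ \log(32M/\varepsilon)\}\lesssim\log(n/\varepsilon).$$

The leaf cells cover all but $Me^{-R_0^2}\le\varepsilon/32$ of the mass of $\pi$.

*The proposal.* Call a leaf cell $\mathcal C$ with center $\theta$ *light* if $q_\theta(\mathcal C)<\exp(-(2C_1+1)R_0^2/\alpha)$. By Lemma B.4, a light cell has $\pi(\mathcal C)\le e^{-R_0^2}$. The union $\mathcal G$ of the other leaf cells thus has $\pi(\mathcal G)\ge1-\varepsilon/16$.

For any leaf, Lemma B.2(3) gives $Z\ge e^{-KR_0^2}Z_\theta\,q_\theta(\mathcal C)$. Hence, for $\omega\in\mathcal C$,

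$$\frac{\pi(\omega)}{q_\theta(\omega)}=e^{H(\omega)-H_\theta(\omega)}\frac{Z_\theta}Z\le\frac{e^{2KR_0^2}}{q_\theta(\mathcal C)}.$$

Since $\hat q\ge q_\theta/M$, we obtain $\pi\le\Xi\,\hat q$ on $\mathcal G$, for a number $\Xi$ with $\log\Xi\lesssim\log(n/\varepsilon)$.

*The estimate.* Let $\hat Z$ be the output of Algorithm 1. Then $\hat Z/Z$ is the average of $N$ independent copies of $\pi/\hat q$. Its part on $\mathcal G$ has mean $\pi(\mathcal G)$ and variance at most $\Xi/N$. The remaining part is nonnegative, with mean at most $\varepsilon/16$. For $N=\lceil64\,\Xi/\varepsilon^2\rceil$,

$$\mathbb E|\hat Z/Z-1|\le\sqrt{\Xi/N}+\varepsilon/8\le\varepsilon/4.$$

By Markov's inequality, the algorithm succeeds with probability at least $3/4$.

*Implementation.* In each head, store a vector of $\mathcal H$ as a finite sum $\sum_j\psi(u_j)\otimes a_j$. Inner products are computed from the kernel $e^{\langle u,u'\rangle}$.

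A value of $\phi_i$ has at most $w$ such terms per head. The maps of Lemma A.1 access $\bar m_i$ only through the norms $|\bar m_i^\ell|^2$ and through contractions with at most $w$ vectors $\psi(\text{query})$ per head. By the chain rule, the gradients in $G_\theta$ are therefore explicit combinations of the $\bar m_i^\ell$ and of terms $\psi(\text{query})\otimes a$.

The vector (3) lies in the span of the $O(n)$ vectors $f_{i,a,b}$ of its own stage. So a center involves only $O(n+k)$ points $u_j$, at any depth of the tree. The projection $\Pi$ comes from a Gram matrix of order $O(n)$, and $\mathbb E_{q_\theta}F$ comes from the forward–backward algorithm. Each partial center thus costs $\mathrm{poly}(n,k,\mathrm{size})$, and each sample costs at most $M$ times that. The bounds on $M$ and $N$ give the stated time. ∎

## C Hardness

**A common template.** Each token's embedding specifies a key, a query and a value, of norm at most 2 and zero unless stated otherwise. Some single-character tokens are *flagged* with a type $j$. A *probe* is a flagged character followed by the character `#`. Neither character occurs inside a longer token.

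Each type has a reward function $r_j(o)\in[0,1]$ of the attention output $o$. All logits are zero, except that after a token of type $j$ the logit of `#` is

$$\ell_j(o)=r_j(o)+\log\frac{|\mathcal V|-1}{|\mathcal V|-e^{r_j(o)}}.$$

We always have $|\mathcal V|\ge4$. Then `#` has probability $e^{r_j(o)}/|\mathcal V|$, and each tokenization considered below satisfies

$$p(v\mid c)=|\mathcal V|^{-|v|}\exp(\text{total reward over the probes}).$$

If the rewards are $O(1)$-smooth, this transformer is $B$-smooth for an absolute $B$. To see this, read the keys, queries, values and a one-hot flag vector $f$ from the state through a fixed radial cutoff. Then let the logit of `#` be $\sum_jf_j^2\ell_j(o)$. The prompt repeats one unflagged single-character token. In parts (a)–(c) we take $k=|x|\ge n$.

As in Geh et al. (2024), the word `abc` with tokens `a`, `bc`, `ab`, `c` encodes a binary choice. Both of its tokenizations have two tokens.

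For a 3-CNF formula with $M$ clauses, let $\Phi(u)$ be the expected fraction of satisfied clauses when each variable $i$ is independently true with probability $u_i$. The maximum of $\Phi$ over the unit cube is attained at a vertex. It equals $1$ if the formula is satisfiable, and is at most $1-1/M$ otherwise.

Parts (a) and (b) use a formula with $J$ variables, and $T$ probes with reward

$$r(o)=\eta\,\Phi(\chi(z_1),\dots,\chi(z_J)).$$

Here $\chi:\mathbb R\to[0,1]$ is a fixed $C^2$ step, equal to $0$ below $-1/10$ and to $1$ above $1/10$. Each $z_i$ is a linear form in $o$ of norm $O(J)$, and $\eta=1/\mathrm{poly}(J)$ makes $r$ 1-smooth. If the formula is unsatisfiable, every tokenization has total reward at most $\eta T(1-1/M)$.

**Proof of (a).** Let $x$ consist of the blocks $(\mathtt a_i\mathtt b_i\mathtt c_i)^T$ for $i=1,\dots,J$, followed by the probes. Attention is uniform. Token $\mathtt a_i$ has value $e_i$, and token $\mathtt a_i\mathtt b_i$ has value $-e_i$. Put $z_i=(k/T)\,o_i$.

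A probe sees at most $2k$ tokens. Tokenizing block $i$ uniformly therefore gives $z_i\ge1/2$ or $z_i\le-1/2$, as desired. A satisfying assignment thus earns reward $\eta T$. All tokenizations have the same length, so the satisfiable and unsatisfiable cases differ by at least $\eta T/M$ in maximum log-probability. Since $n=O(JT)$, this exceeds $2n^{1-\gamma}$ when $T$ is a large enough polynomial in $J$ and $M$. ∎

**Proof of (b).** Keys and queries lie in one plane. At token index $t$ they are rotated by $\mathrm{Rot}(t)$, the rotation through $t$ radians.

Block $i$ now consists of $T$ fresh single-character tokens, each with value $e_i$. It is followed by six copies of the word `gh`, which can be tokenized as `gh` or split into `g`, `h`. The probes come last, each with its own flagged character. Prompt tokens have value $e_0$.

Let $t^*$ be a token's index when no copy of `gh` is split. Give block tokens the key $\mathrm{Rot}(-t^*)(1,0)$, and flagged tokens the query $\mathrm{Rot}(-t^*)(1,0)$. If $u_i$ words are split after block $i$, every probe assigns the score $\cos u_i$ to that block's tokens. Let $\Delta\le4k$ be the probe's softmax denominator, and put

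$$z_i=\frac kT\,o_i-o_0=\frac k\Delta\big(e^{\cos u_i}-1\big).$$

The numbers $u_J$ and $u_i-u_{i+1}$ can be chosen freely in $\{0,\dots,6\}$. Any seven consecutive integers come within $1/2$ of every angle modulo $2\pi$. We can thus place each $u_i$ within $1/2$ of $0$ or of $\pi$ modulo $2\pi$, which gives $z_i>0.14$ or $z_i<-0.14$. This margin also permits rounding the keys and queries to rationals. A satisfying assignment again earns $\eta T$.

There are $2^{6J}$ tokenizations, and their lengths differ by at most $6J$. So $\log p(x\mid c)$ equals a known constant plus the maximum reward, up to an error of $6J\log(2|\mathcal V|)$. Since $|\mathcal V|=O(JT)$, a large enough polynomial $T$ gives the required gap. ∎

**Proof of (c).** Let $x$ be $(\mathtt{abc})^T$ followed by $T$ probes, so that $k=5T$ and $n=3T$. Attention is uniform. Draw $\sigma\in\{\pm1\}^T$ uniformly. At the character offset where word $j\le T$ begins, `a` has the scalar value $\sigma_j$ and `ab` has value $-\sigma_j$. The reward is a smooth step, equal to $0$ for $o\le1/20$ and to $1$ for $o\ge1/10$. Call this model $p_\sigma$, and let $p_0$ be the model with all values zero.

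One of the $2^T$ tokenizations makes all $T$ values positive, and earns reward $T$. Hence $p_\sigma(x\mid c)\ge(e/2)^Tp_0(x\mid c)$.

Consider any fixed query, whether or not it is consistent with $x$. It uses each $\sigma_j$ at most once. If it uses any of them, it has at least $T$ tokens, since tokens have at most two characters. By Hoeffding's inequality, $p_\sigma$ and $p_0$ answer it differently with probability at most $e^{-T/800}$.

Run an algorithm making $Q$ queries on both models, with the same random choices. The two runs coincide except with probability $Qe^{-T/800}$. For large $T$, the correct outputs for the two models are disjoint, so the runs must differ with probability at least $1/2$. Thus $Q\ge e^{T/800}/2$. ∎

**Proof of (d).** Take a formula with $J^2$ variables, arranged in $J$ groups of $J$. It has $M=O(J^6)$ distinct clauses. Let $T_j=2^jT_0$, where $T_0=2^{C'J}$ for a large integer constant $C'$.

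For $j=1,\dots,J$, the string contains the block $(\mathtt a_j\mathtt b_j\mathtt c_j)^{T_j}$, followed by $T_j$ probes of type $j$. It ends with $T_J$ probes of type $0$. Attention is uniform. Token $\mathtt a_j$ has value $e_j'+e_j$, and token $\mathtt a_j\mathtt b_j$ has value $e_j'-e_j$, where all $e_j,e'_j$ are orthonormal. After block $j$, the ratio $o_j/o_j'$ is the mean $\mu_j\in[-1,1]$ of that block's signs.

*Cancelling the entropy.* Put

$$\mathcal I(\mu)=\tfrac{1+\mu}2\log(1+\mu)+\tfrac{1-\mu}2\log(1-\mu).$$

By the standard binomial estimate, the fraction of tokenizations of block $j$ with a given attainable mean $\mu$ lies between $e^{-T_j\mathcal I(\mu)}/(T_j+1)$ and $e^{-T_j\mathcal I(\mu)}$.

Let $r_j$ be $\mathcal I(\mu_j)$ times a smooth bump with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and supported in $[-3/4,3/4]$. At probes of type $j$ we have $o_j'\ge1/8$, so $r_j$ extends to an $O(1)$-smooth function of $o$. Once the reward is included, every mean has weight at most $1$. Every attainable mean in $[0,1/2]$ has weight at least $1/(T_j+1)$.

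*Encoding the formula.* The means $a/2^{J+1}$, for integers $0\le a<2^J$, are all attainable. Interpolate each binary digit of $a$ by a $[0,1]$-valued function of the mean, with first two derivatives at most $2^{O(J)}$. Applied to $\mu_j$, these functions give the variables of group $j$. Let $r_0$ be $\eta\Phi$ of these $J^2$ numbers. At the final probes $o_j'\ge2^{-J}/10$. So for some $\eta=2^{-O(J)}$ independent of $T_0$, the reward $r_0$ extends to a 1-smooth function.

Summing over $(\mu_1,\dots,\mu_J)$ gives

$$\log p(x\mid c)=\text{known constant}+\eta T_J\max\Phi\ \pm\ J\log(T_J+1).$$

For large $C'$, the gap $\eta T_J/M$ dominates the error, so a factor-2 approximation decides satisfiability. Both $n$ and the model size are $2^{O(J)}$. An algorithm running in time $n^{o(\log n)}\mathrm{poly}(\mathrm{size})$ would therefore solve 3-SAT on $J^2$ variables in time $2^{o(J^2)}$. ∎
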